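\documentclass{amsart}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[Delay limits for plants with real time constants]{Order-Independent Delay Limits for PID and Lead-Lag Control of Plants with Real Time Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Additional poles and zeros can increase the delay $L$ at which an unstable plant can be stabilized by a PID controller. We show that, for plants with real time constants, the increase is bounded independently of the order. If the PID controller has no nonreal zeros in the right half-plane, stability requires $L<(\pi^2/2)|T|$ for every unstable time constant $T$, and the constant is the best possible. For an arbitrary PID controller it requires $L<12.5|T|$. When the right half-plane zeros of the plant all lie to the right of its unstable poles, we obtain a necessary and sufficient condition for stabilization by a stable minimum-phase controller or, equivalently, by a series PID controller with a lead-lag cascade of unrestricted length: the largest eigenvalue of an explicit integral operator must be less than $\pi^2/2$. Without right half-plane zeros the condition is $\sum L/|T|<\pi^2/2$, the sum being taken over the unstable time constants.
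\end{abstract}

\maketitle

\section{Introduction}

Consider a unity feedback loop whose process and PID controller are
\begin{equation}\label{plant}
P(s)=K\,\frac{\prod_{k=1}^{m}(1+Z_ks)}{\prod_{k=1}^{n}(1+T_ks)}\,e^{-Ls},
\end{equation}
\begin{equation}\label{pid}
C(s)=K_p+\frac{K_i}{s}+K_ds .
\end{equation}
Here $K\ne0$, $m\le n$, and the time constants $T_k$, $Z_k$ are nonzero real numbers of either sign. We call \eqref{pid} a \emph{series} PID controller if it has two negative real zeros. A \emph{lead-lag cascade} is a proper real rational function whose poles and zeros are all real and negative. Inserting one in the loop adds positive time constants to \eqref{plant}.

An unstable first-order plant can be stabilized by \eqref{pid} exactly when $L<2|T_1|$ \cite{SDB}. Plants of higher order with one unstable pole and no zeros are treated in \cite{LWX}. Martelli \cite{Mar} asked for the set of process parameters of \eqref{plant} that allow stability, and gave a root-counting procedure for each given order. An algorithm for all the stabilizing PID controllers of a given plant is found in \cite{Hoh}. These works do not tell how far the region of stabilizable process parameters extends when zeros are present and the order grows. One might expect no limit, since a general rational controller can stabilize the plant at any known delay \cite{KKT}. The bounds of \cite{MM} concern another problem, in which one controller has to work for all delays between $0$ and $L$.

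The question is related to stabilization by a \emph{bistable} controller, that is, a proper stable controller with a proper stable inverse. This is a case of the simultaneous stabilization of three plants, and it amounts to finding a holomorphic function with prescribed zeros and $1$-points \cite{Blo,Ere}. The closest earlier result is due to Bergweiler and Eremenko \cite{BE}, who solved the delay-free problem for one zero and one $1$-point with given multiplicities. More recently the Belgian chocolate problem, which has one zero and two conjugate $1$-points, was solved in \cite{JWY}; see also \cite{Gol}. We know of no earlier exact criterion that covers a delay, or arbitrarily many real poles and zeros. The use of the modular function in such problems goes back to Hurwitz and Carath\'eodory (see \cite{Ere}).

The note is arranged as follows. In Section 2 the closed-loop transfer function is lifted through the modular function. In Section 3 an integral identity for the lift gives, for plants \eqref{plant} of every order and every negative $T_k$, the sharp bound $L/|T_k|<\pi^2/2$ when the controller has no nonreal poles or zeros in the right half-plane. The bound $12.5$ is proved there for all PID controllers. In Section 4 the right half-plane zeros are assumed to lie to the right of the unstable poles, and the plants that can be stabilized by a bistable controller are determined exactly. The same condition describes the union, over all orders, of the process-parameter stability regions for series PID control, projected on the delay and the negative time constants. Section 5 contains the conclusions.

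\section{Preliminaries}

Let $C\not\equiv0$ be any real rational controller and let $L\ge0$. Write
\[
\ell(s)=P(s)C(s)=R(s)e^{-Ls},\qquad W(s)=\frac{\ell(s)}{1+\ell(s)} .
\]
The loop is called \emph{stable} if
\begin{enumerate}
\item[(a)] no pole of $P$ or $C$ in $\Re s\ge0$ is cancelled by a zero of $P$ or $C$;
\item[(b)] $1+\ell$ has no zero in $\Re s\ge0$;
\item[(c)] $|R(\infty)|<1$ if $L>0$, and $R(\infty)\ne-1,\infty$ if $L=0$.
\end{enumerate}
For $L>0$ and PID control these are the conditions of \cite[Section 2]{Mar}. In a stable loop $W$ is holomorphic and bounded on $\Re s\ge0$. Its zeros and $1$-points there are the zeros and the poles of $\ell$, with the same multiplicities.

We use the following classical properties of the modular function $\lambda$ (see \cite{Neh}).
\begin{itemize}
\item It is a universal covering of $\mathbb C\setminus\{0,1\}$ by the upper half-plane. Its covering transformations belong to $SL_2(\mathbb Z)$, and $\lambda(-1/\tau)=1-\lambda(\tau)$.
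\item We have $\lambda(\tau)=J(e^{i\pi\tau})$, where $J(q)=16q+\cdots$ is holomorphic in the unit disc, has real coefficients, omits $1$ and vanishes only at $0$.
\item The inverse branch $q(t)$ of $J$ with $q(0)=0$ is holomorphic in $\mathbb C\setminus[1,\infty)$. The quotient $q(t)/t$ has no zeros there and is positive for real $t<1$.
\item The set where $\lambda$ is real consists of the edges of the Farey tessellation. These are disjoint hyperbolic geodesics with endpoints in $\mathbb Q\cup\{\infty\}$, and they include the lines $\Re\tau\in\mathbb Z$. Along an edge ending at $1$, $\lambda$ tends to $\infty$.
\end{itemize}

Let $Q=\{\Re s>0,\ \Im s>0\}$. Boundary values are always taken from $Q$. The finitely many zeros and poles of $\ell$ on $\partial Q$ are called \emph{exceptional} points, and statements about boundary values refer to the other points.

\begin{lemma}\label{lift}
Suppose that the loop is stable and that all poles and zeros of $\ell$ in $\Re s>0$ are real. Suppose that $\ell$ has a positive pole, and let $a$ be the largest. If $L=0$, assume also that $\ell$ has a zero in $(a,\infty)$. Then $W=\lambda(iw)$, where $w$ is holomorphic with $\Re w>0$ in $Q$ and at the nonexceptional points of $\partial Q$, and the following hold.
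\begin{enumerate}
\item[(i)] For $x>a$, $\Im w(x)$ is the number of zeros of $\ell$ in $(a,x)$.
\item[(ii)] As $s\to\infty$ in $\overline Q$, $w(s)=Ls/\pi+O(\log|s|)$.
\item[(iii)] At an exceptional point $s_0$, both $w$ and $1/w$ are $O(\log(1/|s-s_0|))$.
\item[(iv)] If $\ell$ has no zero in $(0,a)$, then for $0<x<a$, $-\Im(1/w(x))$ is the number of poles of $\ell$ in $(x,a]$.
\item[(v)] In every case, $-\Im(1/w(x))\ge1$ for $0<x<a$.
\end{enumerate}
Zeros and poles are counted with multiplicity.
\end{lemma}

\begin{proof}
On $(a,\infty)$ the function $W$ is real and different from $1$, and it vanishes somewhere or tends to $0$. Hence $W<1$ there, and $0<W<1$ just to the right of $a$. Since $W$ omits $0$ and $1$ in the simply connected domain $Q$, it has a lift $iw$, which extends across the nonexceptional boundary points. We choose the lift with $w>0$ just to the right of $a$. There
\begin{equation}\label{nome}
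e^{-\pi w}=q(W),\qquad e^{-\pi/w}=q(1-W).
\end{equation}
The first identity continues along $(a,\infty)$. When $s$ passes above a zero of order $k$ from left to right, $\arg q(W)$ decreases by $k\pi$. This proves (i). If $W$ has no zero in $(0,a)$, then $1-W<1$ there, and the second identity gives (iv) in the same way.

For large $s\in\overline Q$, the values of $W$ lie in a compact subset of $\mathbb C\setminus[1,\infty)$. Indeed, if $L>0$ then $|\ell|$ is bounded there by a constant less than $1$, and if $L=0$ then $W(\infty)<1$. Thus the first identity in \eqref{nome} holds for these $s$. The quotient $q(W)/\ell=(1-W)q(W)/W$ is a zero-free holomorphic function of $W$ on the slit plane, so it has a bounded logarithm for these $s$. Therefore $\pi w=-\log\ell+O(1)$, which gives (ii).

Near an exceptional point $s_0$ put $\tau_0=(\pi i)^{-1}\log q(W)$ if $W(s_0)=0$, and $\tau_0=(\pi i)^{-1}\log q(1-W)$ if $W(s_0)=1$. As $s\to s_0$ in $\overline Q$, $\Re\tau_0$ is bounded and $\Im\tau_0$ tends to $+\infty$ logarithmically. Both $iw$ and $i/w$ are images of $\tau_0$ under elements of $SL_2(\mathbb Z)$. This proves (iii). It also shows that $\sigma=i/w$ either tends to a rational number or satisfies $\Im\sigma\to+\infty$.

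It remains to prove (v), which says that $\Re\sigma\ge1$ on $(0,a)$. Since $\lambda(\sigma)=1-W$ is real, $\sigma(x)$ stays on a single Farey edge between consecutive exceptional points. Just to the left of $a$ this edge is $\Re\sigma=k$, by \eqref{nome}, where $k\ge1$ is the order of the pole $a$. Proceed by induction from right to left. Let $e$ and $e'$ be the edges on the right and on the left of an exceptional point $x_0\in(0,a)$, and suppose that $e$ lies in $\Re\sigma\ge1$. The two edges share the endpoint $c=\lim_{s\to x_0}\sigma(s)$.

If $c$ is finite, then $c\ge1$, and $c\ne1$ because $W(x_0)$ is finite. So $e'$ has an endpoint greater than $1$. It does not meet the edge $\Re\sigma=1$, and hence lies to the right of it.

If $c=\infty$, then $e^{i\pi\sigma}\to0$, so $W(x_0)=1$ and $e^{i\pi\sigma}=q(1-W)$ near $x_0$. Passing above $x_0$ from right to left increases $\Re\sigma$ by the order of the pole. Again $e'$ lies in $\Re\sigma\ge1$.
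\end{proof}

\section{Process transfer function with arbitrary real zeros}

In this section the number, the signs and the relative position of the time constants are unrestricted.

\begin{theorem}\label{bound}
Let $L>0$, and suppose that the plant \eqref{plant} is stabilized by a real rational controller whose poles in $\Re s>0$, if any, are real. Let $T_k$ be a negative time constant of the plant.
\begin{enumerate}
\item[(a)] If the controller has no nonreal zeros in $\Re s>0$, then $L/|T_k|<\pi^2/2$.
\item[(b)] If it has at most one conjugate pair of such zeros, then $L/|T_k|<12.5$.
\end{enumerate}
In particular, {\rm(b)} holds for every PID controller, and {\rm(a)} holds for every PID controller that has real zeros or gains of equal sign. The constant in {\rm(a)} cannot be lowered, even for series PID controllers.
\end{theorem}

\begin{proof}
Let $a$ be the largest positive pole of $\ell$, so that $a\ge1/|T_k|$.

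(a) Integrate $1/w$ around $Q\cap\{|s|<\rho\}$. By Lemma \ref{lift}(iii), small indentations at the exceptional points contribute nothing in the limit. By (ii), the integral over the arc tends to $(\pi/L)(i\pi/2)$. Taking imaginary parts gives
\begin{equation}\label{sumrule}
\int_0^\infty\Bigl(-\Im\frac1{w(x)}\Bigr)dx+\int_0^\infty\Re\frac1{w(iy)}\,dy=\frac{\pi^2}{2L}.
\end{equation}
The first integrand is at least $1$ on $(0,a)$ by (v), and it is nonnegative on $(a,\infty)$ by (i). The second integrand is positive. Hence $a<\pi^2/(2L)$.

(b) Normalize time so that $L=1$. On the simply connected domain $\Omega=\{\Re s>0\}\setminus(0,a]$ let $g=\log(1-W)$ be the branch that is real on $(a,\infty)$. Then $g=O(e^{-\Re s})$ as $\Re s\to\infty$. The function $g$ takes a value in $2\pi i\mathbb Z$ only at a zero of $W$. At the real zeros this value is $0$. At the nonreal pair it is $\pm2\pi ik_0$ for some integer $k_0$; put $k_0=0$ if there is no such pair. Let $d=2$ if $k_0$ is even and $d=4$ if $k_0$ is odd. Then $g/d$ is never an odd multiple of $\pi i$, so $-e^{g/d}$ omits $0$ and $1$ in $\Omega$.

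Let $-e^{h}$, with $h(0)=0$, be a universal covering of $\mathbb C\setminus\{0,1\}$ by the unit disc. We can write $g=d\cdot h\circ\xi$, where $\xi$ maps $\Omega$ holomorphically into the disc and $\xi(x)=O(e^{-x})$ as $x\to+\infty$. The variable $\eta=\sqrt{s^2-a^2}$ maps $\Omega$ conformally onto the right half-plane. As a function of $\eta$, the product $\xi e^{\eta}$ is bounded by $e^{\Re\eta}$, and it is bounded on the positive axis. The Phragm\'en--Lindel\"of principle, applied in the two quadrants and then in the half-plane, gives $|\xi|\le e^{-r}$, where $r=\Re\eta$.

The sharp form of Landau's theorem \cite{Hem,Jen} states that a holomorphic function $f$ omitting $0$ and $1$ in the unit disc satisfies
\[
(1-|\xi|^2)|f'(\xi)|\le2|f(\xi)|\bigl(\bigl|\log|f(\xi)|\bigr|+c_0\bigr),\qquad c_0=\frac{\Gamma(1/4)^4}{4\pi^2}<4.38 .
\]
Thus $(1-|\xi|^2)|h'|\le2(|h|+c_0)$. Integration along a radius gives $|h(\xi)|\le2c_0|\xi|/(1-|\xi|)$, and consequently
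\[
|g(s)|\le\frac{8c_0}{e^r-1}.
\]

Now integrate $s^3g(s)$ around the sector $0<\arg s<\pi/4$; the singularities on its boundary are logarithmic. On the positive axis, $\Im g(x)$ is $\pi$ times the number of poles of $\ell$ in $(x,\infty)$. On the other side of the sector $|s|^4=4r^2(r^2+a^2)$. Hence
\[
\frac{\pi a^4}{4}\le8c_0\int_0^\infty\frac{4r^3+2a^2r}{e^r-1}\,dr
=8c_0\Bigl(\frac{4\pi^4}{15}+\frac{\pi^2a^2}{3}\Bigr).
\]
It follows that $a^4<147a^2+1160$, and so $a<12.5$.

The sharpness of (a) follows from Theorem \ref{main} and Corollary \ref{explicit} below.
\end{proof}

Identity \eqref{sumrule} is an analogue of Bode's sensitivity integral \cite{FL}, with the inverse of the modular function in place of the logarithm. Bode's integrand changes sign, whereas both integrands in \eqref{sumrule} are nonnegative. This is why the identity limits stability itself.

\section{Process transfer function with separated poles and zeros}

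Let $a_1\ge\dots\ge a_\nu>0$ be the unstable poles of \eqref{plant}, with $\nu\ge1$, and let $z_1\le\dots\le z_\mu$ be its positive zeros. These are the numbers $1/|T_k|$ and $1/|Z_k|$ for the negative time constants. Put $z_1=\infty$ if $\mu=0$. We call the plant \emph{separated} if $a_1<z_1$. For such a plant define
\begin{gather*}
N(x)=\#\{k:a_k>x\},\qquad M(x)=\#\{l:z_l<x\},\\
D(s)=\prod_{k=1}^{\nu}\frac{s-a_k}{s+a_k},\qquad
\theta(s)=Ls+\sum_{l=1}^{\mu}\log\frac{z_l+s}{z_l-s},
\end{gather*}
with principal logarithms. For $0\le t\le a_1$ put
\begin{equation}\label{kernel}
\kappa(s,t)=\frac{s\theta(s)-t\theta(t)}{s^2-t^2}
=L+2\int_{z_1}^\infty\frac{y^2M(y)\,dy}{(y^2-s^2)(y^2-t^2)} .
\end{equation}
The second expression follows by partial fractions. Let $\Lambda$ be the largest eigenvalue of the problem
\begin{equation}\label{eigen}
\int_0^{a_1}\kappa(x,t)\phi(t)N(t)\,dt=\Lambda\phi(x),\qquad 0\le x\le a_1 .
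\end{equation}

\begin{theorem}\label{main}
For a separated unstable plant \eqref{plant} with $L\ge0$, the following are equivalent.
\begin{enumerate}
\item[(a)] It is stabilized by a real rational controller without poles or zeros in $\Re s>0$.
\item[(b)] It is stabilized by a bistable lead-lag cascade.
\item[(c)] It is stabilized by a series PID controller multiplied by a strictly proper lead-lag cascade.
\item[(d)] $\Lambda<\pi^2/2$.
\end{enumerate}
\end{theorem}

We begin with some properties of \eqref{eigen}. By \eqref{kernel}, the operator is compact, symmetric and positive semidefinite on $L^2(N\,dt)$. Its norm $\Lambda$ depends continuously on $(a_k,z_l,L)$, because the kernel $\sqrt{N(x)}\,\kappa(x,t)\sqrt{N(t)}$ depends continuously on them in the $L^2$ norm. Testing with a constant gives $\Lambda\ge L\sum a_k$.

If $L=0$ and $\mu=0$, then $\Lambda=0$. Otherwise the kernel is positive. The absolute value of a maximizer of the Rayleigh quotient is then a maximizer, so \eqref{eigen} has a positive solution $\phi$. The equation extends $\phi$ to an even holomorphic function on $\mathbb C\setminus\{x\in\mathbb R:|x|\ge z_1\}$. By \eqref{kernel}, $\phi$ is positive on $(-z_1,z_1)$ and on the imaginary axis. It is constant if $\mu=0$, and $\Im\phi>0$ in $Q$ if $\mu\ge1$. Define
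\begin{equation}\label{B}
B(s)=\frac2\pi\int_0^{a_1}\frac{s\,\phi(t)N(t)}{s^2-t^2}\,dt
=\frac1\pi\sum_{k}\int_{-a_k}^{a_k}\frac{\phi(t)}{s-t}\,dt .
\end{equation}
This function has negative imaginary part in the upper half-plane. It is purely imaginary on the imaginary axis and positive on $(a_1,\infty)$. At infinity $B(s)=c/s+O(s^{-3})$, where $c=\frac2\pi\int\phi N\,dt>0$. Writing $\phi(t)=\phi(s)+(\phi(t)-\phi(s))$ in \eqref{B}, we obtain
\begin{equation}\label{nearpoles}
\frac{\pi B(s)}{\phi(s)}=\sum_k\log\frac{s+a_k}{s-a_k}+v(s),
\end{equation}
where $v$ is holomorphic near $(-z_1,z_1)$ and real on this interval. In particular $B$ has only logarithmic singularities on $\partial Q$, and $\Im B=-\phi N$ on $(0,a_1)$.

The proof of necessity below is modelled on the easy half of the Cotlar--Sadosky theorem on the Hilbert transform with two weights \cite{CS}. The construction of an extremal function as a quotient formed from an eigenfunction follows the idea of \cite{AAK}.

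\begin{lemma}\label{necessity}
Condition {\rm(a)} implies condition {\rm(d)}.
\end{lemma}

\begin{proof}
We may assume that $L>0$ or $\mu\ge1$. Let $w$ be given by Lemma \ref{lift}. Integrate $wB^2$ counterclockwise around $Q$, as in the proof of \eqref{sumrule}, and take imaginary parts. There are four contributions, and their sum is zero.

On $(0,a_1)$ write $1/w=r-iN$ and $B=b-i\phi N$, with $r$ and $b$ real. Then
\[
\Im(wB^2)=\frac{N(b-r\phi)^2}{r^2+N^2}-\phi^2N\ge-\phi^2N .
\]
On $(a_1,\infty)$ we have $\Im(wB^2)=MB^2$. The large arc contributes $Lc^2/2$ in the limit. The imaginary axis contributes $\int_0^\infty\Re w(iy)\,|B(iy)|^2dy>0$. Therefore
\[
\int_0^{a_1}\phi^2N\,dx>\frac{Lc^2}{2}+\int_{a_1}^\infty MB^2\,dy .
\]
By \eqref{B}, \eqref{kernel} and \eqref{eigen}, the right side equals
\[
\frac2{\pi^2}\int_0^{a_1}\!\!\int_0^{a_1}\kappa(x,t)\,\phi(x)N(x)\,\phi(t)N(t)\,dx\,dt
=\frac{2\Lambda}{\pi^2}\int_0^{a_1}\phi^2N\,dx .\qedhere
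\]
\end{proof}

\begin{lemma}\label{extremal}
Suppose that $L>0$ and $\Lambda=\pi^2/2$. There is a holomorphic function $W^*$ on $\Re s>0$, real on the positive axis, whose zeros are exactly the $z_l$ and whose $1$-points are exactly the $a_k$, with multiplicities. Moreover $W^*(s)=O(e^{-L\Re s})$ uniformly as $\Re s\to\infty$.
\end{lemma}

\begin{proof}
Put $w=\phi/B$. This function is holomorphic and zero-free in $Q$. Inserting the first expression of \eqref{kernel} in \eqref{eigen} gives
\[
\phi(s)=\frac{\theta(s)}{\pi}B(s)-\frac2{\pi^2}\int_0^{a_1}\frac{t\theta(t)\phi(t)N(t)}{s^2-t^2}\,dt .
\]
Hence
\begin{equation}\label{nearzeros}
\pi w(s)=\theta(s)+u(s),
\end{equation}
where $u$ is holomorphic near $(a_1,\infty)$ and near $\infty$, is real on $(a_1,\infty)$, and vanishes at $\infty$.

By \eqref{nearpoles} and \eqref{nearzeros}, $w$ and $1/w$ extend holomorphically across every point of $\partial Q$ other than the $a_k$ and the $z_l$. They have the following boundary behaviour.
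\begin{itemize}
\item $\Im w=M$ on $(a_1,\infty)$, and $\Im(1/w)=-N$ on $(0,z_1)$.
\item On the imaginary axis, including $0$, both are purely imaginary.
\item At $a_k$ we have $w\to0$ and $\Re(1/w)\to+\infty$. At $z_l$ we have $1/w\to0$ and $\Re w\to+\infty$.
\item At infinity $1/w\to0$, and $\liminf\Re w\ge0$ because $\Re\theta\ge0$.
\end{itemize}

We claim that $\Re w\ge0$ in $Q$. Otherwise both
\[
\alpha=\sup_Q(-\Re w),\qquad\beta=\sup_Q\bigl(-\Re(1/w)\bigr)
\]
are positive. By the list above and the maximum principle, they are finite and are attained at points of the positive axis other than the $a_k$ and the $z_l$. Near such a point $x>a_1$, the function $w-iM(x)$ is real on the real axis, so its real part is symmetric about that axis. A minimum of $\Re w$ at $x$ would thus be an interior local minimum of a nonconstant harmonic function. Hence $\alpha$ is attained at some $x<a_1$. At that point $|1/w|>N\ge1$, and so
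\[
\beta\ge-\Re\frac1{w(x)}=\frac{\alpha}{|w(x)|^2}>\alpha .
\]
The same reflection argument for $1/w$ shows that $\beta$ is attained at some $x'>z_1$, which is already impossible if $\mu=0$. At that point $|w|>M\ge1$, and so $\alpha\ge\beta|w(x')|^2>\beta$. This contradiction proves the claim. The minimum principle, again with reflection, now gives $\Re w>0$ in $Q$ and on the positive axis outside the $a_k$ and the $z_l$.

Define
\[
W^*=\lambda(iw)=J(e^{-\pi w})=1-J(e^{-\pi/w}).
\]
This function omits $0$ and $1$ in $Q$. By \eqref{nearzeros} and \eqref{nearpoles},
\[
e^{-\pi w}=e^{-Ls-u}\prod_l\frac{z_l-s}{z_l+s}\quad\text{near }(a_1,\infty),\qquad
e^{-\pi/w}=De^{-v}\quad\text{near }(0,z_1).
\]
The two intervals cover the positive axis. On each of them the corresponding function is holomorphic, real and of modulus less than $1$. So $W^*$ extends by reflection to $\Re s>0$. Since $J$ omits $1$ and its only zero is simple and at $0$, the zeros and the $1$-points of $W^*$ are as stated. The decay follows from \eqref{nearzeros} and $\Re\theta(s)\ge L\Re s$.
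\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Each of (b) and (c) implies (a), and (a) implies (d) by Lemma \ref{necessity}. Assume (d). We construct the controllers in three steps.

\emph{Step 1: a nonrational controller.} Let $\psi(s)=s+\epsilon\log(s+2)$ with $\epsilon>0$. This function maps $\Re s\ge0$ into $\Re s>0$, preserves the sign of $\Im s$, and has positive derivative on $[0,\infty)$. Choose $\epsilon$ so small that (d) holds for the data $\psi(a_k)$, $\psi(z_l)$, $L$. Then increase $L$ to a value $L^*>L$ at which the eigenvalue equals $\pi^2/2$. Let $W^*$ be given by Lemma \ref{extremal} for these data, and put $W_0=W^*\circ\psi$.

The function $W_0$ is holomorphic on $\Re s\ge0$, where its zeros and $1$-points are exactly the $z_l$ and the $a_k$. As $s\to\infty$ in this half-plane, $W_0=O(|s|^{-\epsilon L^*}e^{-L^*\Re s})$. Therefore
\[
U=\frac{De^{\theta}W_0}{1-W_0}
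\]
is holomorphic and zero-free on $\Re s\ge0$, real on the real axis, and tends to $0$ at infinity. The function $D+e^{-\theta}U=D/(1-W_0)$ has no zeros in $\Re s\ge0$ and tends to $1$ at infinity. Its modulus is therefore at least some $\gamma\in(0,1]$.

\emph{Step 2: a lead-lag cascade.} By Appendix A there is a bistable lead-lag cascade $U_1$ with $|U_1-U|<\gamma/4$ on $\Re s\ge0$. Fix an integer $p\ge0$ and put $U_2=U_1(1+\delta s)^{-p}$. Since $U$ vanishes at infinity, for small $\delta>0$ we have
\[
|U_2-U|\le|U_1-U|+|U|\,\bigl|(1+\delta s)^{-p}-1\bigr|<\gamma/2\qquad(\Re s\ge0).
\]
As $|e^{-\theta}|\le1$, the function $D+e^{-\theta}U_2$ has no zeros in $\Re s\ge0$. Also $|U_2(\infty)|\le1/2$.

Write $P=P_1e^{-\theta}/D$, where $P_1$ is a lead-lag cascade of relative degree $n-m$. The controller $C_2=U_2/P_1$ has only negative real poles and zeros, and its loop $\ell_2=e^{-\theta}U_2/D$ is stable. The choice $p=n-m$ proves (b).

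\emph{Step 3: integral and derivative action.} Let $W_2=\ell_2/(1+\ell_2)$. It has no zero in $[0,a_1]$ and $W_2(a_1)=1$, so $W_2(0)>0$. For $\zeta>0$,
\[
1+\Bigl(1+\frac\zeta s\Bigr)\ell_2=(1+\ell_2)\,\frac{s+\zeta W_2(s)}{s}.
\]
A zero of $s+\zeta W_2(s)$ in $\Re s\ge0$ would satisfy $|s|\le\zeta\sup|W_2|$. For small $\zeta$ this forces $\Re W_2(s)>0$ and hence $\Re s<0$, a contradiction. So the controller
\[
\Bigl(1+\frac\zeta s\Bigr)(1+\delta s)\cdot\frac{C_2(s)}{1+\delta s}
\]
stabilizes the plant. This proves (c).
\end{proof}

If the cascade in (c) is absorbed in the plant, the result is again of the form \eqref{plant}. Thus (d) holds exactly when the delay and the negative time constants can be completed by positive time constants to a plant that a series PID controller stabilizes.

\begin{corollary}\label{explicit}
For an unstable plant \eqref{plant} without right half-plane zeros, the conditions of Theorem \ref{main} hold if and only if
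\begin{equation}\label{sum}
\sum_{T_k<0}\frac{L}{|T_k|}<\frac{\pi^2}{2}.
\end{equation}
For every separated plant,
\begin{equation}\label{twosided}
0\le\Lambda-\Bigl(L+\sum_l\frac2{z_l}\Bigr)\sum_ka_k
\le\sum_{k,l}\ \sum_{j=3,5,7,\dots}\frac{j+1}{j^2}\Bigl(\frac{a_k}{z_l}\Bigr)^{j}.
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{kernel}, $\kappa(x,t)\ge\kappa(0,0)=L+\sum2/z_l$. Testing with a constant gives the lower bound. The upper bound says that $\Lambda$ is at most the trace $\sum_k\int_0^{a_k}\kappa(x,x)\,dx$, where $\kappa(x,x)=(x\theta(x))'/(2x)$. For $\mu=0$ the bounds coincide and $\Lambda=L\sum a_k$.
\end{proof}

For plants with $L>0$ and $\nu=1$, the assumption of separation loses nothing. Under (a), the function $1-W$ has only one positive zero, which is simple, and it tends to $1$ at $+\infty$. Hence $W>1$ on $(0,a_1)$, and the plant has no zero there.

As an example, take the plant $e^{-Ls}/(s-1)$. A PID controller stabilizes it exactly for $L<2$. A series PID controller with a lead-lag cascade of unrestricted length does so exactly for $L<\pi^2/2=4.9348\ldots$. If the plant also has a zero at $s=4$, then \eqref{twosided} places the limit between $4.427$ and $4.435$.

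The case $L=0$, with one pole $a$ of order $\nu$ and one zero $z$ of order $\mu$, can be compared with \cite{BE}. The thresholds $\rho$ computed there by conformal mapping correspond to $a/z=((1-\rho)/(1+\rho))^2$. At the values listed for $(\mu,\nu)=(2,1)$, $(3,1)$, $(4,1)$, $(3,2)$, the upper bound on $2\Lambda/\pi^2$ from \eqref{twosided} is about $1.023$, $1.004$, $1.001$, $1.000$, consistently with the exact value $1$. The remaining entry in the arXiv version, labelled $(4,3)$, fits $\mu\nu=8$, so its label appears to be a misprint.

\section{Conclusions}

For plants with real time constants, the ratio of the delay to any unstable time constant is bounded on the PID stability region by a number independent of the order. The least such bound is $\pi^2/2$ for PID controllers without nonreal right half-plane zeros. For separated plants with any number of unstable poles and right half-plane zeros, with or without delay, a single eigenvalue decides whether a bistable controller exists. When one exists, it can be built from first-order lead and lag elements.

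Three questions are left open. The least bound for unrestricted PID controllers is located only between $\pi^2/2$ and $12.5$. For plants that are not separated and have several unstable poles, only the necessary condition of Theorem \ref{bound} has been proved. Finally, the construction gives no estimate of the length of the cascade or of the stability margins.

\appendix
\section{Approximation by lead-lag cascades}

\begin{lemma}
Let $U$ be continuous on $\{\Re s\ge0\}\cup\{\infty\}$, holomorphic and zero-free in $\Re s>0$, and real on the positive axis. Then $U$ is a uniform limit of bistable lead-lag cascades on $\Re s\ge0$.
\end{lemma}

\begin{proof}
Regard $U$ as a function of $\xi=(1-s)/(1+s)$ on the closed unit disc. It is the uniform limit of $U(\rho\xi)$ as $\rho\uparrow1$. Each $U(\rho\xi)$ has the form $\pm e^{f}$, where $f$ is holomorphic on the closed disc and has real coefficients. For $-1<t<1$, the function
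\[
1-t\xi=\frac{1-t+(1+t)s}{1+s}
\]
and its reciprocal are bistable lead-lag cascades. It therefore suffices to show that $f$ belongs to the uniform closure $G$ of the additive group generated by the real constants and the functions $\log(1-t\xi)$.

For every real $b$, the group $G$ contains the limit over integers $k$
\[
\lim_{k\to\infty}k\bigl[\log(1-t\xi)-\log(1-(t+b/k)\xi)\bigr]=\frac{b\,\xi}{1-t\xi}.
\]
Hence it contains the closed real linear span of the functions $\xi/(1-t\xi)$. Differentiation in $t$ at $t=0$ shows that this span contains $\xi,\xi^2,\dots$. So $G$ contains every real polynomial, and therefore it contains $f$.
\end{proof}

\end{document}
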